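\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\CV}{\mathsf{CVaR}_\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}_{K,L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CP}{\mathrm{CP}}
\DeclareMathOperator{\sinc}{sinc}

\title{Sharp Exponents for Risk-Aware Combinatorial Bandits\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial bandits with independent arms in $[0,1]$, where the objective is the Conditional Value-at-Risk ($\mathsf{CVaR}$) of the total reward. With semi-bandit feedback, regret bounds polynomial in the number of arms are known. We show that they cannot be extended to an agent that sees only the total, and we determine what replaces them. For horizons $T$ exponential in a small power of the problem size, the minimax regret is $T/(\log T)^{3/2}$ when any $L$ of the $K$ arms may be chosen, and $T/(\log T)^{1/2}$ for the worst family of super arms. Both rates are tight up to powers of $\log\log T$, and one optimistic algorithm attains both. The second lower bound holds even if every arm takes just two known values.
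\end{abstract}

\section{INTRODUCTION}

In a stochastic bandit problem, an agent learns which of several actions is best by trying them. In the combinatorial version, an action is a set of arms, called a super arm, and it earns the sum of their rewards. There can be exponentially many super arms, so the agent must carry what it learns about one over to the others.

How far this is possible depends on the feedback. Semi-bandit feedback shows the reward of each chosen arm, while bandit feedback shows only the sum. If the objective is the expected reward, the two differ by polynomial factors, because the mean of a super arm is linear in its arms.

A risk-aware agent cares about the lower tail of the reward, which is commonly measured by the $\mathsf{CVaR}$. Ayyagari and Dukkipati (2021) gave semi-bandit algorithms for this objective. For independent bounded arms, their regret is polynomial in the number of arms $K$, the super arm size $L$, the inverse gaps and $\log T$. One might hope to keep such a bound under bandit feedback, since independence makes every cumulant of the total linear in the arms.

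We show that this is impossible, and we find the best rates that remain. Fix the risk level, and let $2(\log T)^{14}\le 2L\le K\le(\log T)^{O(1)}$. Up to powers of $\log\log T$, the minimax regret under bandit feedback is
\[
\frac{T}{(\log T)^{3/2}}\quad\text{for the family of all $L$-subsets},
\qquad
\frac{T}{(\log T)^{1/2}}\quad\text{for the worst family}.
\]
The exponent of the logarithm therefore depends on the combinatorial constraint. For $L$-subsets we also prove a lower bound that holds at every horizon and scales as $\min\{T,\sqrt{\binom KL T}\}$, up to a factor $\sqrt L\log(LT)$.

\section{RELATED WORK}

For semi-bandit feedback and linear rewards, Kveton et al.\ (2015) proved tight regret bounds. Chen et al.\ (2016) treated objectives that depend on the whole distribution of each arm, and Merlis and Mannor (2020) proved lower bounds for smooth functions of the means.

For bandit feedback and linear rewards, polynomial regret follows from the barycentric spanners of Awerbuch and Kleinberg (2008). Rejwan and Mansour (2020) studied the case of $L$-subsets. Agarwal and Aggarwal (2018) obtained regret of order $T^{2/3}$ for nonlinear rewards when the arms are ordered by stochastic dominance.

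The closest lower bounds are those of Simchowitz et al.\ (2016) and of Chen, Han and Wang (2021). The former hide the best subset using dependent arms. The latter prove regret of order $\sqrt{K^LT}$, for fixed $L$ and a non-polynomial link function, against an adversary that correlates the arms. In both, a subset reveals nothing unless it is exactly the hidden one. Our Theorem~\ref{t1} follows that plan, but with arms that are independent and stationary.

For $\mathsf{CVaR}$ with single arms, Wang et al.\ (2023) showed that the minimax regret is $\sqrt{KT/\alpha}$ up to logarithms. In the combinatorial setting, Hu et al.\ (2027) learn paths under a mean--standard deviation criterion. Like Ayyagari and Dukkipati (2021), they assume semi-bandit feedback. Chen, Cao and Bu (2007) used characteristic functions to identify link distributions from path totals in network tomography.

We also use several classical ideas. Distinct laws can have characteristic functions that agree on an interval (Feller, 1971, Section XV.2a). The kernel in Lemma~\ref{kernel} is of the type introduced by Ingham (1934), and Lemma~\ref{smooth} follows Esseen (1968). We count the mistakes of an optimistic algorithm in the manner of Russo and Van Roy (2013), and one count uses the linear algebra method of Frankl and Wilson (1981).

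\section{PROBLEM FORMULATION}

There are $K\ge2$ arms with independent rewards $X_i\in[0,1]$, whose laws are unknown. The agent knows the horizon $T$ and a family $\A\subseteq2^{[K]}$ of super arms, each of size at most $L\le K$. We write $\U$ for the family of all subsets of size exactly $L$. In round $t$ the agent picks $a_t\in\A$ and observes only a fresh sample of $S_{a_t}$, where $S_a=\sum_{i\in a}X_i$.

For $\alpha\in(0,1)$ we use the formula of Rockafellar and Uryasev (2002),
\begin{equation}\label{ru}
\CV(S)=\max_{q\in\mathbb R}\Big\{q-\frac1\alpha\E(q-S)^+\Big\}.
\end{equation}
The maximizers are the $\alpha$-quantiles of $S$, that is, the $q$ with $\mathbb P(S<q)\le\alpha\le\mathbb P(S\le q)$. By \eqref{ru}, $\CV$ is $1/\alpha$-Lipschitz in the Wasserstein distance $W_1$. The gap of a super arm and the regret of a policy are
\[
\Delta_a=\max_{b\in\A}\CV(S_b)-\CV(S_a),\qquad \R(T)=\E\sum_{t=1}^T\Delta_{a_t}.
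\]
The minimax regret $\R^*(\A,T)$ is the infimum over policies of the supremum of $\R(T)$ over the laws of the arms.

Notation: $c$ and $C$ are positive absolute constants that may change between occurrences, and $c_\alpha>0$ depends only on $\alpha$. Convolution is written $*$. The characteristic functions of $X_i$ and $S_a$ are $\varphi_i$ and $\varphi_a=\prod_{i\in a}\varphi_i$.

\section{LOWER BOUNDS AND ALGORITHM}

\subsection{Subsets of fixed size}

Take a law $g$ on the integers whose Fourier transform vanishes away from the origin, and let $g_{\rm even}$ be $g$ conditioned on being even. A sum of independent copies of $g_{\rm even}$ is even. If just one copy is replaced by $g$, the sum has exactly the law it would have if all were replaced. So a hidden set of even arms is invisible until all of it is played. Its total lives on a coarser lattice, which changes the $\mathsf{CVaR}$. Truncating and rescaling this example gives our first bound.

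\begin{theorem}\label{t1}
There is $d_0(\alpha)$ such that the following holds. Let $d_0(\alpha)\le d\le L<K$ and $M=\binom{K-L+d}{d}$. For every $T\ge1$,
\[
\R^*(\U,T)\ge c_\alpha\,\frac{\min\{T,\sqrt{MT}\}}{\sqrt d\,\log(LT)}.
\]
\end{theorem}

The choice $d=L$ gives $M=\binom KL$. If $T$ is large and $2\lceil\log_2T\rceil\le2L\le K\le T$, the choice $d=\lceil\log_2T\rceil$ gives $M\ge T$, so the regret is at least $c_\alpha T/(\log T)^{3/2}$.

\subsection{Arbitrary families}

The construction above loses a factor $\log T$, because the tails of $g$ must fit inside $[0,1]$. A general family can force a bundle of arms to be played together, and the total of a bundle can have long tails. The difficulty is to produce prescribed tails from independent short jumps while keeping the variance small. We show that a rare long jump, after adding a fixed variable that is almost always zero, is exponentially close in law to a sum of independent short jumps.

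\begin{theorem}\label{t2}
There is $T_0(\alpha)$ such that, if $T\ge T_0(\alpha)$, $L\ge(\log T)^{14}$ and $K\ge2L$, then some family $\A$ satisfies
\[
\R^*(\A,T)\ge c_\alpha\,\frac{T}{\sqrt{\log T}\,(\log\log T)^2}.
\]
This holds even if each arm is supported on two values known to the agent.
\end{theorem}

\subsection{An optimistic algorithm}

A \emph{model} is a product law on $[0,1]^K$ in which the values and probabilities of every arm are multiples of $1/T$. A \emph{batch} consists of $n=\lceil\sqrt T\rceil$ plays of one super arm. Algorithm~\ref{alg} keeps the models that fit all past batches and follows the most optimistic one.

\begin{algorithm}[ht]
\caption{Optimism from totals}\label{alg}
\begin{algorithmic}
\Require $T$
\State $\gamma\leftarrow L\sqrt{(\log T)/n}+2L/T$
\If{$\A=\U$ and $L<K$}
\State For each arm $i$, fix a set $N_i\ni i$ of $L+1$ arms and play a batch of each $L$-subset of $N_i$
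\EndIf
\For{each further batch $k$, until round $T$}
\State Keep the models under which, for all $l<k$, the law of $S_{a_l}$ is within $\gamma$ in $W_1$
\State \quad of the empirical law of batch $l$
\State Choose a kept model $\mathcal M_k$ and $a_k\in\A$ that jointly maximize $\CV(S_{a_k})$ under $\mathcal M_k$
\State Play a batch of $a_k$ (of any super arm, if no model is kept)
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\varphi_a$ is multiplicative, the chosen model can seldom be wrong at a frequency where $|\varphi_a|$ is large enough to measure. Analyticity then limits the harm done by the other frequencies.

\begin{theorem}\label{t3}
For every family $\A$ and every $T\ge K^C$, Algorithm~\ref{alg} satisfies
\[
\R(T)\le\frac{C}{\alpha}\,\frac{T}{\sqrt{\log T}}.
\]
\end{theorem}

For $L$-subsets, the opening batches also reveal the low frequencies of each individual arm. This gains almost a full factor of $\log T$.

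\begin{theorem}\label{t4}
Let $\A=\U$ with $L<K$. If $T\ge K^C$ and $\log T\ge C\log^2L$, Algorithm~\ref{alg} satisfies
\[
\R(T)\le\frac{C}{\alpha}\,\frac{T\,\sqrt{\log K}\,\log(L\log T)}{(\log T)^{3/2}}.
\]
\end{theorem}

\section{DISCUSSION}

Take $K=2L$, $d=L$ and $T=2^L$ in Theorem~\ref{t1}. Every suboptimal super arm in its proof then has gap at least $c_\alpha L^{-3/2}$. On these instances, Theorem~2 of Ayyagari and Dukkipati (2021) bounds the semi-bandit regret by a polynomial in $L$. With bandit feedback, every policy has regret at least $c_\alpha2^L/L^{3/2}$ on one of them. So no bound polynomial in $K$, the inverse gaps and $\log T$ survives the change of feedback. Our constructions do not apply to their Gaussian case, where the law of a total is fixed by two quantities that are linear in the arms.

The factor $\sqrt{\log K}$ in Theorem~\ref{t4} is needed. Suppose that $K\ge(\log T)^3$ in the setting following Theorem~\ref{t1}. Then $d=\max\{d_0,\lceil2\log T/\log K\rceil\}$ already gives $M\ge(K/2d)^d\ge T$, and the lower bound becomes $c_\alpha T\sqrt{\log K}/(\log T)^{3/2}$.

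We have not determined the powers of $\log\log T$ or the dependence on $\alpha$, and the exponent $14$ is not optimized. Algorithm~\ref{alg} is not computationally efficient. Its role is to show that the lower bounds have the right exponents.

\section{CONCLUSION}

For independent bounded arms, polynomial $\mathsf{CVaR}$ regret bounds do not extend from semi-bandit to bandit feedback. Over exponentially long horizons, the best regret per round decays only as a power of $\log T$. That power is $3/2$ for subsets of fixed size and $1/2$ for the worst family.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
M. Agarwal and V. Aggarwal (2018). Regret bounds for stochastic combinatorial multi-armed bandits with linear space complexity. arXiv preprint.

B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.} 74.

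S. Ayyagari and A. Dukkipati (2021). Risk-aware algorithms for combinatorial semi-bandits. arXiv:2112.01141.

P. Borwein and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

A. Chen, J. Cao and T. Bu (2007). Network tomography: identifiability and Fourier domain estimation. arXiv:0712.3618.

W. Chen, W. Hu, F. Li, J. Li, Y. Liu and P. Lu (2016). Combinatorial multi-armed bandit with general reward functions. \emph{NeurIPS}.

X. Chen, Y. Han and Y. Wang (2021). Adversarial combinatorial bandits with general non-linear reward functions. \emph{ICML}.

C.-G. Esseen (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9.

W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, vol.\ II. Wiley.

P. Frankl and R. M. Wilson (1981). Intersection theorems with geometric consequences. \emph{Combinatorica} 1.

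H. Hu, S. Samaranayake and H. Jiang (2027). Online learning of reliable shortest paths: a combinatorial bandit approach. arXiv:2612.46123.

A. E. Ingham (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9.

P. Koosis (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari (2015). Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}.

P. Massart (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.

N. Merlis and S. Mannor (2020). Tight lower bounds for combinatorial multi-armed bandits. \emph{COLT}.

I. Rejwan and Y. Mansour (2020). Top-$k$ combinatorial bandits with full-bandit feedback. \emph{ALT}.

R. T. Rockafellar and S. Uryasev (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26.

D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}.

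M. Simchowitz, K. Jamieson and B. Recht (2016). Best-of-$K$ bandits. \emph{COLT}.

K. Wang, N. Kallus and W. Sun (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{ICML}.
\par\endgroup

\appendix

\section{Proof of Theorem \ref{t1}}

\subsection{A law that hides parity}

For a sequence $u$ on $\mathbb Z$, write $\hat u(\theta)=\sum_xu_xe^{\ii\theta x}$ and $u^-_x=(-1)^xu_x$.

\begin{lemma}\label{kernel}
Let $r\ge1$ be an integer and $h_r=\sum_{j\le r}1/j$. There is a symmetric law $g$ on $\mathbb Z$ such that
\begin{enumerate}
\item[(a)] $\hat g(\theta)=0$ for $1\le|\theta|\le\pi$;
\item[(b)] $g_0,g_1\ge c$ and $\sum_xx^4g_x\le C$;
\item[(c)] $\sum_{|x|>36r}|x|g_x\le e^{-2r}$;
\item[(d)] $g_x\le e^2\exp(-|x|/(18h_r))$ for $|x|\le36r$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\sinc y=(\sin y)/y$, put
\[
G(x)=\sinc^6(x/12)\prod_{j=1}^r\sinc^2(b_jx),\qquad b_j=\frac1{12}\Big(\frac1{jh_r}+\frac1r\Big).
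\]
Let $g_x=G(x)/\sum_{y\in\mathbb Z}G(y)$. Since $G(0)=1$, we have $g_x\le G(x)$.

As $\sum_jb_j=1/6$, the Fourier transform of $G$ is supported in $[-5/6,5/6]$. Poisson summation gives (a). The inequality $\sinc^2y\ge1-y^2/3$ gives $G(1)\ge1/2$. Together with $G(x)\le\min\{1,(12/x)^6\}$, this gives (b).

A factor with $b_j|x|\ge3$ is at most $e^{-2}$. For $|x|>36r$ this applies to all $r$ factors, and $\sum_{|x|>36}|x|(12/x)^6\le1$, so (c) follows. For $|x|\le36r$ it applies to all $j\le|x|/(36h_r)$, which gives (d).
\end{proof}

The transform of $g^-$ is $\hat g(\theta+\pi)$. By (a), $g^-$ sums to zero and $g*g^-=0$. So $g+sg^-$ is a law whenever $|s|\le1$, and for $n\ge1$,
\begin{equation}\label{hide}
(g+s_1g^-)*\cdots*(g+s_ng^-)=g^{*n}+s_1\cdots s_n\,(g^{*n})^-.
\end{equation}

For a measure $\nu$ on $\mathbb Z$ of finite mass $|\nu|$, let $\CP(\nu)=e^{-|\nu|}\sum_{n\ge0}\nu^{*n}/n!$. This is the law of $\sum_xx\Pi_x$, where the $\Pi_x$ are independent Poisson variables with means $\nu_x$. Case (ii) of the next lemma is used for Theorem~\ref{t2}.

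\begin{lemma}\label{gain}
Suppose that either (i) $P=u=g^{*d}$, or (ii) $P=\beta*\CP(dg)$ and $u=P-e^{-d}\beta$, where $\beta$ is a law on $\{0,2\}$. Let $q$ be an integer $\alpha$-quantile of $P$, and let $0\le\delta\le1$. If $d$ exceeds a threshold depending only on $\alpha$, then
\[
\CV\big(P+\delta(-1)^qu^-\big)\ge\CV(P)+c_\alpha\delta/\sqrt d .
\]
\end{lemma}

\begin{proof}
In both cases $0\le u\le P$ and $\hat u$ vanishes for $1\le|\theta|\le\pi$. Hence the perturbed sequence is a law. Evaluating \eqref{ru} at $q$ shows that the gain is at least $\delta J/\alpha$, where
\[
J=-\sum_{y\ge0}y(-1)^yu_{q-y}=\frac1{2\pi}\int_{-1}^1\frac{\hat u(\theta)e^{-\ii q\theta}}{4\cos^2(\theta/2)}\,d\theta .
\]
The second equality follows from Fourier inversion and $\sum_yyz^y=z/(1-z)^2$, on taking $z=-se^{\ii\theta}$ and letting $s\uparrow1$.

Consider any sequence of choices of $(d,r,\beta,q)$ with $d\to\infty$. Let $v$ be the variance of $g$ and $\sigma^2=dv$. By (b), uniformly in $r$,
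\[
c\le v\le C,\qquad \hat g(\theta)=1-v\theta^2/2+O(\theta^4),\qquad |\hat g(\theta)|\le1-c\theta^2\quad(|\theta|\le1).
\]
So $\hat P(\tau/\sigma)$ and $\hat u(\tau/\sigma)$ both tend to $e^{-\tau^2/2}$, and $|\hat u(\tau/\sigma)|\le2e^{-c\tau^2}$ for $|\tau|\le\sigma$. The first limit shows that $q/\sigma$ tends to the standard normal quantile $z_\alpha$. Dominated convergence then gives $\sigma J\to e^{-z_\alpha^2/2}/(4\sqrt{2\pi})>0$. The sequence was arbitrary, so the lemma follows.
\end{proof}

\subsection{Regret}

Let $r=\lceil\log(LT)\rceil$ and $\delta=\frac14\min\{1,\sqrt{M/T}\}$. Let $q$ be an integer $\alpha$-quantile of $P=g^{*d}$.

The first $L-d$ arms always pay $1$. Each of the other $K-L+d$ arms, which we call random, draws $\xi_i\sim g+s_ig^-$, clips it to $[-36r,36r]$, and pays $\frac12+\xi_i/(72r)$. In the null instance, every $s_i$ is $0$. There is one further instance for each of the $M$ sets $H$ of $d$ random arms. In it, $s_i=\delta(-1)^q$ for one arm of $H$, $s_i=1$ for the rest of $H$, and $s_i=0$ outside $H$. Let $a_H=[L-d]\cup H$.

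First ignore the clipping. Every $a\ne a_H$ contains a random arm outside $H$. By \eqref{hide}, its total has the same law in instance $H$ as in the null instance. For $a_H$, the law of $\sum_{i\in H}\xi_i$ changes from $P$ to $P+\delta(-1)^qP^-$. By Lemma~\ref{gain}, this raises the $\CV$ of $a_H$ by at least $c_\alpha\delta/(72r\sqrt d)$.

By Lemma~\ref{kernel}(c), clipping moves the $\CV$ of any super arm by at most $2Le^{-2r}/(72r\alpha)$. In the clipped null instance, $a_H$ is optimal, since it contains all the constant arms and the random arms are identically distributed. Therefore, in the clipped instance $H$, every $a\ne a_H$ has
\[
\Delta_a\ge\frac1{72r}\Big(\frac{c_\alpha\delta}{\sqrt d}-\frac{8}{\alpha LT^2}\Big)\ge\frac{c_\alpha\delta}{144r\sqrt d}.
\]
The last step uses $\delta/\sqrt d\ge1/(4\sqrt{LT})$ and $L\ge d_0(\alpha)$.

Fix a policy, extend it arbitrarily to unclipped observations, and let $T_H$ be its number of plays of $a_H$. Since $P$ gives mass $1/2$ to each parity, the divergence from $P$ to $P\pm\delta P^-$ is $-\frac12\log(1-\delta^2)\le\delta^2$. In the unclipped instances, the chain rule and Pinsker's inequality give
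\[
\E_HT_H\le\E_0T_H+T\sqrt{\delta^2\,\E_0T_H/2}.
\]
As $\sum_HT_H\le T$, the average of the right side over $H$ is at most $T/M+T/4$. Clipping alters some observation with probability at most $2LTe^{-2r}\le2/L$. So for large $d_0$, some clipped instance has $\E_HT_H\le T/2$. Multiplying $T/2$ by the bound on the gaps proves the theorem. \qed

\section{Proof of Theorem \ref{t2}}

\subsection{Long jumps from short ones}

We use Markov's inequality: a real polynomial $U$ of degree at most $r$ satisfies $\max_{[0,1]}|U'|\le2r^2\max_{[0,1]}|U|$ (Borwein and Erd\'elyi, 1995).

\begin{lemma}\label{jumps}
Let $r$ be large, $p=r^{-4}$, $\rho=8r^6$ and $N=8\rho^2$. There is a sum $Z$ of $r$ independent Bernoulli variables, each with mean at most $p$, with the following property. Let $\Pi$ be an independent Poisson variable with mean $\nu\ge0$.
\begin{enumerate}
\item[(a)] If $n\ge2$ is an integer and $\nu\le\rho^{-n}/2$, then $Z+n\Pi$ is within $e^{-r}$ in total variation of a sum of $r$ independent Bernoulli variables.
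\item[(b)] If $\nu\le2$, then $Z+\Pi$ is within $e^{-r}$ in total variation of a sum of $r+N$ independent Bernoulli variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the Chebyshev polynomial of degree $r$ for the interval $[0,1]$. It has roots $x_1,\dots,x_r\in(0,1)$, is bounded by $1$ on $[0,1]$, and takes the values $\pm1$ alternately at $r+1$ points there. Put $Q(w)=\prod_i(1+px_iw)$, and let $Z$ have generating function $Q(w)/Q(1)$.

Let $F(w)=1+\sum_{j\ge1}F_jw^j$ have real coefficients and be analytic with $|F-1|\le1$ on $|w|\le\rho$. Then $|F_j|\le\rho^{-j}$. We claim that the Taylor polynomial of $QF$ of degree $r$ has the form $\prod_i(1+py_iw)$ with all $y_i\in(0,1)$.

Let $U_j$ be the polynomial part of $U(x)/x^j$. By Taylor's theorem and Markov's inequality,
\[
\max_{[0,1]}|U_j|\le\max_{[0,1]}|U^{(j)}|/j!\le(2r^2)^j.
\]
The polynomial part of $U(x)F(-1/(px))$ is $\tilde U=U+\sum_{j=1}^rF_j(-p)^{-j}U_j$. On $[0,1]$ it differs from $U$ by at most $\sum_{j\ge1}4^{-j}<1$. So it changes sign $r$ times and has roots $y_1,\dots,y_r\in(0,1)$. It has the same leading term as $U$. Dividing by that term and substituting $x=-1/(pw)$ proves the claim.

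On $|w|=1/p$ we have $|QF|\le2^{r+1}$. By Cauchy's estimate, the coefficients of $QF$ beyond degree $r$ have absolute sum at most $2(2p)^{r+1}$.

For (a), put $B(w)=1$. For (b), put $n=1$ and $B(w)=(1+\nu w/N)^N$. In both cases take $F(w)=e^{\nu w^n}/B(w)$. On $|w|\le\rho$, the quantity $|\log F|$ is at most $\nu\rho^n\le1/2$ in case (a) and at most $\nu^2\rho^2/N\le1/2$ in case (b). So the claim applies. Since $B(1)\le e^2$, the coefficient sequences of
\[
Q(w)e^{\nu w^n}\qquad\text{and}\qquad B(w)\prod_i(1+py_iw)
\]
are within $2e^2(2p)^{r+1}\le e^{-r}$ in $\ell_1$. Both are nonnegative, and the first has sum at least $1$. After normalization they are the two laws in the lemma, and their total variation distance is at most $e^{-r}$.
\end{proof}

\subsection{The instances}

Let $r=d=\lceil16\log T\rceil$. Take $g$ from Lemma~\ref{kernel} and $p,\rho,N$ from Lemma~\ref{jumps}. Put $m=\lceil72h_r\log\rho\rceil$, so that $m\le C(\log\log T)^2$.

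A \emph{bundle of type} $s\in\{0,1\}$ is built as follows. For each integer $x$ with $0<|x|\le36r$, apply Lemma~\ref{jumps} with
\[
n=\lceil|x|/m\rceil,\qquad \nu=g_x+sg^-_x\le2g_x .
\]
If $n=1$, part (b) applies. If $n\ge2$, then $n\le2|x|/m$, so Lemma~\ref{kernel}(d) gives $\nu\le2e^2\rho^{-2n}\le\rho^{-n}/2$ and part (a) applies. Multiply each resulting Bernoulli variable by $x/(nm)$, and add $|x|/(nm)$ if $x<0$. Each becomes an arm supported on $\{0,|x|/(nm)\}\subset[0,1]$. The number of arms and their supports do not depend on $s$.

The bandit has $d$ pairs of bundles and one common arm. A super arm consists of the common arm and one bundle from each pair. Its size is
\[
L_0=1+d(72r^2+2mN)\le(\log T)^{14}
\]
for large $T$. Fewer than $2L$ arms are used. In each pair, one bundle has type $1$ and the other has type $0$. The assignment is uniformly random and hidden from the agent.

The common arm pays $1/m$ times a sample from a law $\beta$ on $\{0,2\}$, chosen as follows. Let $\Psi$ be the distribution function of $\CP(dg)$, and let $y$ be the least integer with $\Psi(y)\ge\alpha$. Since $\Psi(y-2)<\alpha$, we can choose $\beta$ with $\beta_0\Psi(y)+\beta_2\Psi(y-2)=\alpha$. Then $y$ and $y+1$ are both $\alpha$-quantiles of $\beta*\CP(dg)$, and one of them is even.

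\subsection{Regret}

Let $Q_j$ be the law of the total of a super arm that has $j$ bundles of type $0$. Define
\[
P_j=\beta*\CP\big(dg+(d-j)g^-\big)=P_d+\beta*e^{-d}\sum_{n\ge1}\frac{(d-j)^n}{n!}(g^{*n})^-,
\]
where the second equality uses \eqref{hide}. Thus $\mathrm{TV}(P_j,P_d)\le e^{-j}$. Lemma~\ref{gain}(ii), with $\delta=1$ and the even quantile, gives
\begin{equation}\label{ideal}
\CV(P_0)-\CV(P_d)\ge c_\alpha/\sqrt d .
\end{equation}

By Lemma~\ref{jumps} and Lemma~\ref{kernel}(c), $Q_j$ is within $\epsilon=74r^2e^{-r}$ in total variation of the law of $Y_j/m+\bar Z+b$. Here $Y_j\sim P_j$, the variable $\bar Z$ is an independent sum of the scaled copies of $Z$, and $b$ is a constant. Neither the law of $\bar Z$ nor $b$ depends on $j$. Hence
\begin{equation}\label{tv}
\mathrm{TV}(Q_j,Q_d)\le e^{-j}+2\epsilon .
\end{equation}

We have $\E|\bar Z|\le72r^3p=72/r$, and all the variables above have second moments polynomial in $r$. A maximal coupling and the Cauchy--Schwarz inequality therefore show that $Q_j$ is within $C/r$ in $W_1$ of the law of $Y_j/m+b$. Combining this with \eqref{ideal} and \eqref{tv}, we get for $j\ge d/4$ and large $T$ that
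\begin{equation}\label{gap}
\CV(Q_0)-\CV(Q_j)\ge\frac{c_\alpha}{m\sqrt d}-\frac{C}{\alpha r}-\frac{L_0(e^{-d/4}+2\epsilon)}{\alpha}\ge\frac{c_\alpha}{2m\sqrt d}.
\end{equation}

Now run any policy on independent samples from $Q_d$, whatever it plays. Its actions are then independent of the hidden types, so the value of $j$ in each round is $\mathrm{Bin}(d,1/2)$. By Hoeffding's inequality, $j\ge d/4$ in every round with probability at least $1-Te^{-d/8}\ge1-1/T$.

Given the types, couple the real run to this one round by round. As long as the histories agree and $j\ge d/4$, \eqref{tv} lets the next observations agree except with probability $e^{-d/4}+2\epsilon\le T^{-2}$. So with probability at least $1-2/T$, the real run has $j\ge d/4$ in every round. By \eqref{gap}, the regret averaged over the types is at least $c_\alpha T/(4m\sqrt d)$. \qed

\section{Proof of Theorem \ref{t3}}

We use three classical inequalities.
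\begin{itemize}
\item \emph{Esseen} (1968). If $S$ has characteristic function $\varphi$ and $\Omega>0$, then $\sup_x\mathbb P(x\le S\le x+1/\Omega)\le\frac C\Omega\int_0^\Omega|\varphi|$.
\item \emph{Remez} (Borwein and Erd\'elyi, 1995). If $P$ is a polynomial of degree at most $j$ and $E$ is a measurable subset of an interval $I$, then $\sup_I|P|\le(4|I|/|E|)^j\sup_E|P|$. Complex coefficients are allowed, as one sees by rotating and taking real parts.
\item \emph{Poisson--Jensen} (Koosis, 1988). If $h$ is entire and bounded on the closed upper half-plane, then $\log|h(\ii)|\le\frac1\pi\int_{\mathbb R}\frac{\log|h(\theta)|}{1+\theta^2}\,d\theta$.
\end{itemize}

\subsection{From frequencies to CVaR}

Let $S=\sum_iX_i$ and $S'$ each be a sum of at most $L$ independent variables in $[0,1]$, with characteristic functions $\varphi$ and $\varphi'$. A prime always marks the quantity belonging to $S'$. Let $\tilde X_i$ be the difference of two independent copies of $X_i$. Define
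\begin{gather*}
f_i(\theta)=\E\cos(\theta\tilde X_i),\qquad f=\prod_if_i,\qquad A(\Omega)=\frac1\Omega\int_0^\Omega|\varphi|,\\
v_i(\Omega)=\E\min\{1,\Omega^2\tilde X_i^2\},\qquad V(\Omega)=\sum_iv_i(\Omega).
\end{gather*}
On the real line, $f_i=|\varphi_i|^2$ and $f=|\varphi|^2$. Moreover,
\begin{equation}\label{light}
1-f_i(\theta)\le2v_i(\Omega)\qquad\text{for }|\theta|\le\Omega.
\end{equation}

\begin{lemma}\label{smooth}
(a) For every $\Omega>0$, $A(\Omega)\le C/\sqrt{1+V(\Omega)}$.

(b) If $\Omega\ge1$ and $|\varphi-\varphi'|\le\zeta\le1$ on $[0,\Omega]$, then
\[
|\CV(S)-\CV(S')|\le\frac C\alpha\Big(\frac{A(\Omega)}\Omega+L\sqrt\zeta\Big).
\]
\end{lemma}

\begin{proof}
(a) Since $A\le1$, we may assume $V=V(\Omega)\ge1$. Consider the probability measure $\mu(dx)=V^{-1}\sum_i\min\{1,\Omega^2x^2\}\,\mathbb P(\tilde X_i\in dx)$. By Jensen's inequality,
\[
|\varphi(\theta)|\le\exp\Big(-\frac12\sum_i(1-f_i(\theta))\Big)\le\int\exp\Big(-\frac{V(1-\cos\theta x)}{2\min\{1,\Omega^2x^2\}}\Big)\mu(dx).
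\]
For each $x\ne0$, the last integrand has integral at most $C\Omega/\sqrt V$ over $\theta\in[0,\Omega]$. If $\Omega|x|\le1$, this follows from $1-\cos y\ge y^2/3$ for $|y|\le1$. Otherwise $[0,\Omega]$ is covered by at most $C\Omega|x|$ periods, and each contributes at most $C/(|x|\sqrt V)$.

(b) Let $W$ be independent of $S$ and $S'$, with density proportional to $\sinc^6(x/6)$. Its characteristic function is real and vanishes outside $[-1,1]$. The function $\psi(x)=\E|x+W|-|x|=2\E(W-|x|)^+$ lies between $0$ and $C/(1+x^4)$. Summing Esseen's inequality over intervals of length $1/\Omega$ gives
\[
0\le\E|S+W/\Omega-q|-\E|S-q|=\frac1\Omega\E\psi(\Omega(S-q))\le\frac{CA(\Omega)}\Omega .
\]
The same holds for $S'$, and $A'(\Omega)\le A(\Omega)+\zeta$.

For $q\in[0,L]$ and $\theta\in[0,\Omega]$, we have $|\E\cos\theta(S-q)-\E\cos\theta(S'-q)|\le\min\{L^2\theta^2,\zeta\}$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos\theta x)\theta^{-2}d\theta$ then gives
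\[
\big|\E|S+W/\Omega-q|-\E|S'+W/\Omega-q|\big|\le\frac2\pi\int_0^\Omega\min\{L^2,\zeta/\theta^2\}\,d\theta\le CL\sqrt\zeta .
\]
So $\E|S-q|$ and $\E|S'-q|$ differ by at most $C(A(\Omega)/\Omega+L\sqrt\zeta)$ for every $q\in[0,L]$. The case $q=0$ bounds the difference of the means. Finally, $2(q-S)^+=|S-q|+q-S$, and the maximum in \eqref{ru} is attained in $[0,L]$.
\end{proof}

The next lemma asks for agreement only where $|\varphi|$ is not tiny.

\begin{lemma}\label{visible}
Let $\eta>0$ be smaller than a suitable absolute constant, and let $\lambda=\log(1/\eta)$. Suppose that $|\varphi(\theta)-\varphi'(\theta)|\le\eta$ for every $\theta\in[0,\sqrt\lambda]$ with $|\varphi(\theta)|\ge\eta$. Then
\[
|\CV(S)-\CV(S')|\le\frac C\alpha\big(\lambda^{-1/2}+L\eta^{1/16}\big).
\]
\end{lemma}

\begin{proof}
Let $\kappa>0$ be a small absolute constant. By Lemma~\ref{smooth}, it is enough to find $\Omega\ge1$ such that $\Omega^2(1+V(\Omega))\ge\kappa\lambda$ and $|\varphi-\varphi'|\le\eta^{1/8}$ on $[0,\Omega]$.

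Suppose first that $1+V(1)\ge\kappa\lambda$, and take $\Omega=1$. Since $|\tilde X_i|\le1$, each $f_i$ is nonincreasing on $[0,1]$. Hence so are $|\varphi|$ and $|\varphi'|$. If $|\varphi|$ falls to $\eta$ at some point of $[0,1]$, then $|\varphi|\le\eta$ and $|\varphi'|\le2\eta$ on the rest of the interval. So $|\varphi-\varphi'|\le3\eta$ on $[0,1]$.

Otherwise, continuity gives $\Omega\in[1,\sqrt\lambda]$ with $\Omega^2(1+V(\Omega))=\kappa\lambda$. Fix an interval $I\subseteq[0,\Omega]$ of length one.

\emph{Step 1: $|\varphi|\ge\eta$ on at least half of $I$.} If $v_i(\Omega)\le1/4$, then \eqref{light} gives $-\log f_i\le4v_i(\Omega)$ on $I$. If $v_i(\Omega)>1/4$, consider $h(z)=\E e^{\ii z(\tilde X_i+1)}$. It is bounded by $1$ on the upper half-plane, has $|h|=f_i$ on the real line, and satisfies $h(\ii)\ge1/e$. The Poisson--Jensen inequality gives
\[
\int_I-\log f_i\le\pi(1+\Omega^2)\le8\pi\Omega^2v_i(\Omega).
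\]
Summing over all $i$, we get $\int_I-\log f\le8\pi\kappa\lambda\le\lambda$. Where $|\varphi|<\eta$, the integrand exceeds $2\lambda$. So $E=\{\theta\in I:|\varphi(\theta)|\ge\eta\}$ has measure at least $1/2$. By hypothesis, $|f-f'|\le2\eta$ on $E$.

\emph{Step 2: growth in a strip.} The bounds $y^2/3\le1-\cos y\le y^2/2$ on $[-1,1]$ give
\[
f(1)\ge e^{-V(1)}\ge\eta^\kappa,\qquad f'(1)\le e^{-V'(1)/3}.
\]
In particular $|\varphi(1)|\ge2\eta$, so the hypothesis gives $f'(1)\ge f(1)/4$. Hence $V'(1)\le3\kappa\lambda+5$. For $|\operatorname{Im}z|\le16$,
\[
|f_i(z)|\le\E\cosh(16\tilde X_i)\le1+e^{16}v_i(1),
\]
and the same holds for the factors of $f'$. If $\kappa$ is small enough, it follows that $|f-f'|\le C\eta^{-1/10}$ on this strip.

\emph{Step 3: from $E$ to $I$.} Let $j=\lceil\lambda/\log32\rceil$. By Cauchy's estimate, the degree $j$ Taylor polynomial of $f-f'$ at the midpoint of $I$ has error at most $C\eta^{-1/10}32^{-j}\le C\eta^{9/10}$ on $I$. The Remez inequality now gives
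\[
\sup_I|f-f'|\le C\,8^j\eta^{9/10}\le C\eta^{3/10}.
\]
So $|\varphi'|\le C\eta^{3/20}$ on $I\setminus E$. For small $\eta$, this gives $|\varphi-\varphi'|\le\eta^{1/8}$ on all of $I$, and hence on $[0,\Omega]$.
\end{proof}

\subsection{Regret}\label{regret}

Put $\ell=\log T$ and $\eta=T^{-1/10}$. The constant in the hypothesis $T\ge K^C$ is taken large enough that the fixed powers of $K$ and $\ell$ below are absorbed by the stated powers of $T$.

By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990), the empirical distribution function of a completed batch is uniformly within $\sqrt{\ell/n}$ of the true one, except with probability $2T^{-2}$. We work on the event that this holds for every batch. Its complement contributes at most $2L$ to the regret.

Rounding the true laws gives a model within $2/T$ in $W_1$ on each arm. This model is always kept. Let $e_k$ be the $\CV$ of $a_k$ under $\mathcal M_k$ minus its true value. For every batch after the opening ones, optimism gives
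\begin{equation}\label{opt}
\Delta_{a_k}\le e_k+2L/(\alpha T).
\end{equation}
A superscript $k$ will mark quantities computed under $\mathcal M_k$. For $l<k$, the law of $S_{a_l}$ under $\mathcal M_k$ is within $2\gamma$ of the truth in $W_1$. Therefore
\begin{equation}\label{past}
|\varphi^k_{a_l}(\theta)-\varphi_{a_l}(\theta)|\le2\gamma\theta\le T^{-0.24}\qquad(l<k,\ 0\le\theta\le\ell^2).
\end{equation}

Call batch $k$ \emph{exposed} if some $\theta\in[0,\ell^2]$ satisfies both $|\varphi_{a_k}(\theta)|\ge\eta$ and $|\varphi^k_{a_k}(\theta)-\varphi_{a_k}(\theta)|\ge\eta$.

\begin{lemma}\label{count}
At most $CK^2L\ell^2/\eta$ batches are exposed.
\end{lemma}

\begin{proof}
For each exposed batch, round a witness $\theta$ down to a multiple of $\eta/(4L)$. The characteristic functions are $L$-Lipschitz, so both inequalities still hold with $\eta/2$ in place of $\eta$. It is enough to show that fewer than $4K^2$ batches share a rounded witness.

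Suppose that $4K^2$ batches share the rounded witness $\theta$. They have $2^{4K^2}$ subsets, while the sum of the incidence vectors $\mathbf 1_{a_l}$ over a subset takes at most $(4K^2+1)^K<2^{4K^2}$ values. So there are disjoint sets $I,J$ of these batches, not both empty, with $\sum_{l\in I}\mathbf 1_{a_l}=\sum_{l\in J}\mathbf 1_{a_l}$. By independence, $\prod_{l\in I}\varphi_{a_l}=\prod_{l\in J}\varphi_{a_l}$, and the same holds in every model.

Let $k$ be the last batch in $I\cup J$, and put $z_l=\varphi^k_{a_l}(\theta)/\varphi_{a_l}(\theta)$. Then $\prod_{l\in I}z_l=\prod_{l\in J}z_l$. By \eqref{past}, $|z_l-1|\le2T^{-0.14}$ for the indices $l\ne k$. Hence $|z_k-1|\le CK^2T^{-0.14}<\eta/2$. This contradicts $|z_k-1|\ge|\varphi^k_{a_k}(\theta)-\varphi_{a_k}(\theta)|\ge\eta/2$.
\end{proof}

There are at most $K^2$ opening batches, and any batch costs at most $nL$. So the opening and exposed batches together cost at most $T^{2/3}$. For every other batch, Lemma~\ref{visible} gives
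\[
e_k\le\frac C\alpha\big(\ell^{-1/2}+LT^{-1/160}\big)\le\frac{C}{\alpha\sqrt\ell}.
\]
Together with \eqref{opt}, this proves the theorem. \qed

\section{Proof of Theorem \ref{t4}}

We keep the notation and the event of Appendix~\ref{regret}, and set
\[
j=\Big\lfloor\frac{\ell}{10\log(L\ell)}\Big\rfloor,\quad \Omega_0=\frac j{30},\quad D=\Big\lfloor\frac{\ell}{100\log(K+1)}\Big\rfloor,\quad \zeta=\frac1{L^2\ell^4},\quad \varepsilon=\frac1{\Omega_0\sqrt D}.
\]
The hypotheses give $j\ge5\log(L\ell)$, $\Omega_0\ge1$, $D\ge1$ and $\zeta\ge T^{-1/100}$. Also $\varepsilon\ge\ell^{-3/2}$. It suffices to show that $\R(T)\le CT\varepsilon/\alpha$.

\subsection{Low frequencies}

We claim that every model chosen after the opening batches satisfies
\begin{equation}\label{low}
|\varphi^k_a-\varphi_a|<\zeta\quad\text{on }[0,\Omega_0],\text{ for all }a\in\U.
\end{equation}

Let $\tau=1/(2L)$. For $\theta\in[0,\tau]$, each $\varphi_i(\theta)$ has argument in $[0,\tau]$, so principal logarithms add over a super arm. Since $|N_i|=L+1$,
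\[
\log\varphi_i=\frac1L\sum_{s\in N_i}\log\varphi_{N_i\setminus\{s\}}-\log\varphi_{N_i\setminus\{i\}}\qquad\text{on }[0,\tau].
\]
The same identity holds under $\mathcal M_k$, and its coefficients have absolute sum at most $3$. On $[0,\tau]$, the characteristic function of any super arm lies in the disc $|z-1|\le1/2$, where the logarithm is $2$-Lipschitz. The exponential is $1$-Lipschitz on the left half-plane. So \eqref{past}, applied to the opening batches, gives $|\varphi_i^k-\varphi_i|\le6\gamma$ on $[0,\tau]$.

All derivatives of $\varphi^k_i-\varphi_i$ are bounded by $2$ on the real line. Its Taylor polynomial of degree $j-1$ at $0$ therefore has error at most $2\theta^j/j!$. The Remez inequality, with $E=[0,\tau]$ and $I=[0,\Omega_0]$, gives
\[
\sup_{[0,\Omega_0]}|\varphi^k_i-\varphi_i|\le\Big(\frac{4\Omega_0}\tau\Big)^j\Big(6\gamma+\frac{2\tau^j}{j!}\Big)+\frac{2\Omega_0^j}{j!}\le6\gamma T^{1/10}+4e^{-j}<\frac\zeta L .
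\]
Summing over the arms of $a$ proves \eqref{low}.

\subsection{Regret}

Let $C_1$ be a large absolute constant. Call a batch $k$ after the opening ones \emph{bad} if it is not exposed and $e_k>C_1\varepsilon/\alpha$. We bound the number of bad batches.

For a bad batch $k$, let $\theta$ be the first point of $[0,\ell^2]$ at which $|\varphi^k_{a_k}-\varphi_{a_k}|=\zeta$, or $\theta=\ell^2$ if there is none. By \eqref{low}, $\theta\ge\Omega_0$. Write $A_a$ for the function $A$ of the total $S_a$. Lemma~\ref{smooth}(b) gives
\[
A_{a_k}(\theta)/\theta\ge C_2\varepsilon,
\]
where $C_2\ge1$ can be made as large as we like by increasing $C_1$. It follows that $A_{a_k}(\theta)\ge C_2/\sqrt D$, and also that $\theta\le1/\varepsilon<\ell^2$. So the difference at $\theta$ equals $\zeta$, which exceeds $\eta$. Since the batch is not exposed, $|\varphi_{a_k}(\theta)|<\eta$.

Round $\theta$ down to a multiple of $\eta/(4L)$. The function $A_a(\theta)=\int_0^1|\varphi_a(s\theta)|\,ds$ is $L$-Lipschitz, so after rounding,
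\begin{equation}\label{bad}
|\varphi_{a_k}(\theta)|\le2\eta,\qquad|\varphi^k_{a_k}(\theta)|\ge\zeta/2,\qquad A_{a_k}(\theta)\ge C_2/\sqrt D-\eta .
\end{equation}

Consider the group of bad batches that share one rounded value $\theta$, and take $l\le k$ in this group. On $[0,\theta]$ we have $|\varphi^k_{a_l}-\varphi_{a_l}|\le\zeta$. This follows from \eqref{past} if $l<k$, and from the definition of $\theta$ if $l=k$. Hence $A^k_{a_l}(\theta)\ge C_2/(2\sqrt D)$. For large $C_2$, Lemma~\ref{smooth}(a) and \eqref{light} give
\begin{equation}\label{few}
\sum_{i\in a_l}\big(1-f_i^k(\theta)\big)\le D/2 .
\end{equation}

Define $B_k=\{i\notin a_k:f^k_i(\theta)<1/2\}$. Then $a_k\cap B_k$ is empty, and \eqref{few} gives $|a_l\cap B_k|\le D$. We claim that $a_l\cap B_k$ is nonempty when $l<k$. Otherwise, \eqref{bad} and \eqref{few} would give
\[
|\varphi^k_{a_l}(\theta)|^2\ge|\varphi^k_{a_k}(\theta)|^2\prod_{i\in a_l\setminus a_k}f^k_i(\theta)\ge\frac{\zeta^2}4e^{-D}\ge\frac{T^{-0.03}}4 .
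\]
But \eqref{past}, together with \eqref{bad} for batch $l$, bounds the left side by $9\eta^2=9T^{-0.2}$. This proves the claim.

Consequently, the polynomial
\[
p_k(y)=\prod_{s=1}^D\Big(\sum_{i\in B_k}y_i-s\Big)
\]
vanishes at $\mathbf 1_{a_l}$ for every earlier $l$ in the group, and does not vanish at $\mathbf 1_{a_k}$. The polynomials of one group are thus linearly independent. They have degree at most $D$ in $K$ variables, so the group has at most $(K+1)^D\le T^{1/100}$ members.

There are at most $CL\ell^2/\eta$ groups, so the bad batches cost at most $T^{2/3}$ in total. The opening and exposed batches also cost at most $T^{2/3}$, by Lemma~\ref{count}. By \eqref{opt}, every other round costs at most $C_1\varepsilon/\alpha+2L/(\alpha T)$. Hence $\R(T)\le CT\varepsilon/\alpha$. \qed

\end{document}
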